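# The Rate–Distortion Limits of Learning Markov Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the graph of a discrete Markov network on $p$ nodes, of bounded degree, can be learned from $c\log p$ samples. The ensemble and the prior are arbitrary, subject to one condition that limits long-range order. The condition holds, for example, for ferromagnetic Ising models in a positive field, on any such graphs and at any temperature. We give a single-letter formula for the remaining entropy of the graph, and we characterize the edit distances that list decoders of zero rate can achieve. It follows that the lower bound $R/C$ of Das, Netrapalli, Sanghavi and Vishwanath, maximized over priors, is the exact sample complexity of ordinary learning up to edit distance $o(p)$. For connected planar networks the threshold is governed by shared information, and a linear program attains it when there is a single phase. The condition cannot be dropped: we construct Ising ensembles for which the best bound of the form $R/C$ is too small by an arbitrarily large factor.

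## 1 Introduction

A Markov network records the conditional independences among $p$ random variables in a graph, and graphical model selection asks for this graph given independent samples. When degrees and interactions are bounded, a number of samples of order $\log p$ is enough. This order of growth is the same for almost every ensemble of interest. The effects of prior knowledge, of the geometry of the graph and of tolerating errors therefore all lie in the constant in front of $\log p$.

Das, Netrapalli, Sanghavi and Vishwanath [1] proposed to study these effects through a rate–distortion theory, with edit distance as the distortion. They gave a strong converse for arbitrary ensembles: learning fails with fewer than $R/C$ samples, where $R$ measures the entropy of the ensemble and $C$ the information in one sample. They left open the characterization of the actual limits.

In this paper we supply the matching achievability theory. There is no evident reason for a converse like theirs to be tight. The codebook is not ours to design, every sample repeats the same message, and later samples may only repeat what earlier ones revealed. We show that this redundancy has a simple form when the networks have few phases. The samples in effect reveal one feature of the network completely, and given that feature their information adds up linearly. Without the restriction on phases, this is false.

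### 1.1 Related Work

Bounds of order $\log p$ for exact recovery appear in [2], [3]. Scarlett and Cevher [4] sharpened the Ising bounds of [1] by designing hard sub-ensembles, and list decoding was studied in [5]. The results of [1], [4], [5] are necessary conditions.

Sharp thresholds for general families are known when a hidden graph is observed through independent edge weights or independent noise edges [6], [7]. Those models have no partition function, and no dependence propagates along paths. Closest to our Section 4 is the work of Wang and Hu [8], who show that shared information governs the alignment of several views of independent objects. In our terms, their network is a disjoint union of copies of one component. Shared information originates in secret key agreement [9], and its optimal partitions were proposed for clustering in [10].

The functional in Theorem 1 is a form of the information bottleneck [11], and its easy direction is the usual covering bound [12]. Our contribution is the reverse inequality. Other borrowed tools are credited where they are used.

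### 1.2 Summary of Results

Table 1 sets our results, in bold, beside earlier ones. The first three rows assume few phases (Definition 1).

Table 1: Earlier and new results

| Setting | Earlier | This paper |
|---|---|---|
| Any prior, any distortion | Necessary conditions [1], [4] | **Exact characterization for zero-rate lists** |
| Any ensemble, distortion $o(p)$ | $R/C$ samples necessary [1] | **$\max R/C$ necessary and sufficient** |
| Connected planar networks | $O(\log p)$ samples suffice [2] | **Exact constant, in polynomial time for one phase** |
| Unrestricted Ising ensembles | $R/C$ samples necessary [1] | **$\max R/C$ can be too small by any factor** |

Section 2 fixes the model. Sections 3, 4 and 5 treat arbitrary ensembles, planar networks and Ising models. Section 6 discusses what remains open, and all proofs are in the appendix.

## 2 Preliminaries

Fix constants $d,b$ and an alphabet $\mathcal A$ of size $q$. A *network* $K$ consists of a graph $G$ on $V=\{1,\dots,p\}$, of maximum degree at most $d$, and a distribution
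$$\mu_K(x)\propto\exp\Big(\sum_v\psi_v(x_v)+\sum_{uv\in G}\psi_{uv}(x_u,x_v)\Big),\qquad x\in\mathcal A^p .$$
All potentials are at most $b$ in absolute value. For each edge there are symbols $i,i',j,j'$ with
$$|\psi_{uv}(i,j)+\psi_{uv}(i',j')-\psi_{uv}(i,j')-\psi_{uv}(i',j)|\ge 1/b .$$
Every conditional probability of one coordinate given others is then at least a constant $\kappa>0$.

We identify graphs with edge sets and write $\Delta(G,G')=|G\triangle G'|$ for the edit distance. Logarithms are natural. The symbols $H_K$ and $I_K$ denote entropy and information for $X\sim\mu_K$ with $K$ fixed.

**Ising Model:** Here $\mathcal A=\{\pm1\}$, $\psi_v=h_vx_v$ and $\psi_{uv}=\theta_{uv}x_ux_v$. The model is ferromagnetic if all couplings $\theta_{uv}$ are positive.

**Phases:** An *ensemble* $\mathcal K$ is a finite set of networks, given for each $p$ in an infinite sequence. Several networks may share a graph. For a radius $r$, let $T_v$ be the ball of radius $r$ around $v$ in $G$, and let $O_v=V\setminus T_v$.

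**Definition 1.** *An ensemble has* few phases *if there are $L=o(\log p)$ and maps $\Phi=\Phi_K:\mathcal A^p\to\{1,\dots,L\}$ such that*
$$\lim_{r\to\infty}\limsup_{p\to\infty}\max_{K\in\mathcal K}\ \frac1p\sum_v\max_{A\subseteq T_v\setminus\{v\}}I_K\big(X_v;X_{O_v}\mid X_A,\Phi(X)\big)=0 .$$
*It has* one phase *if we can take $L=1$.*

No rate of decay is required, and only an average over nodes is constrained.

### 2.1 Learning Algorithm and Error Criterion

A network $K$, with graph $G$, is drawn from a prior $\nu$ on $\mathcal K$. We observe independent samples $X^n=(X^{(1)},\dots,X^{(n)})$ from $\mu_K$, where $n=\lfloor c\log p\rfloor$ and $c>0$ is fixed. We write $X$ for one further sample.

A learning algorithm, possibly randomized, maps $X^n$ to a graph $\hat G$. A *zero-rate list decoder* outputs $e^{o(p\log p)}$ graphs, and its error is the least edit distance from one of them to $G$. We call a distortion $s=s(p)$ *achievable* if some such decoder has expected error at most $s+o(p)$.

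Our statements hold for every sequence of priors, so their error terms are uniform in the prior.

## 3 Exact Limits for Arbitrary Ensembles

An *auxiliary variable* is a discrete random variable $W$ that is independent of the samples given $K$. Put
$$\Psi(W)=H(G\mid W)-n\,I(K;X\mid W),\qquad \Psi^*=\sup_W\Psi(W).$$
These quantities involve the law of only one sample.

**Theorem 1.** *For every ensemble with few phases and every prior,*
$$H(G\mid X^n)=\Psi^*+o(p\log p).$$

The maximizers describe what the samples reveal.

**Theorem 2.** *In the same setting, a distortion $s$ is achievable if and only if there are an auxiliary variable $W$ and a graph $\hat G(W)$ with*
$$\Psi(W)\ge\Psi^*-o(p\log p),\qquad \mathbb E\,\Delta(G,\hat G(W))\le s+o(p).$$

At vanishing distortion no list is needed. For a prior $\nu$, let $R(\nu)=H(G)$ and $C(\nu)=I(K;X)$, and define
$$c^*=\lim_{\delta\downarrow0}\limsup_{p\to\infty}\max_\nu\frac{R(\nu)}{(C(\nu)+\delta p)\log p}.\tag{1}$$
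The term $\delta p$ discards priors of negligible entropy. Equivalently, $c^*$ is the infimum of the $c$ for which $\max_\nu[R(\nu)-nC(\nu)]=o(p\log p)$.

**Theorem 3.** *Let $\mathcal K$ have few phases.*

*(a) If $c>c^*$, some algorithm has $\max_{K}\mathbb E_K\Delta(G,\hat G)=o(p)$.*

*(b) If $c<c^*$, there are $\epsilon>0$ and a subsequence of $p$ along which every algorithm has $\max_KP_K(\Delta(G,\hat G)\ge\epsilon p)\to1$.*

**Proof strategy for Theorems 1–3:** Call two nodes *near* if their distance in $G$ is at most $r$. We take a largest set $F$ of near pairs that the samples almost determine, and encode the samples entry by entry given $F$.

The optimal predictor of an entry is sensitive to few other entries, and these can be listed without knowing $G$. By maximality, the near ones are already joined to it in $F$. So the optimal code does no better than a local code built on $F$, and this local code yields $W$.

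To state this precisely, let $\prec$ be a uniformly random order on $V$. For a fixed set $F$ of pairs, put $A_v=\{u\prec v:uv\in F\}$ and
$$\Lambda_K(F)=\mathbb E_\prec\sum_vH_K(X_v\mid X_{A_v},\Phi)-H_K(X\mid\Phi).$$

**Lemma 1.** *Assume few phases, and let $\lambda\to\infty$ with $\lambda=o(\log p)$. If $r\to\infty$ slowly enough, there is a set of near pairs $F=F(K,X^n)$ such that*

*(a) every set of near pairs $F'=F'(K,X^n)$ satisfies $\mathbb E|F'\setminus F|\le H(F'\mid F,X^n)/\lambda$;*

*(b) $H(G\mid X^n)\le H(G\mid F)-n\,\mathbb E\Lambda_K(F)+o(p\log p)$.*

The next lemma disposes of the unknown potentials and converts entropy into edit distance.

**Lemma 2.** *For every ensemble and prior,*

*(a) $I(K;X^n\mid G)=O(p\log\log p)$;*

*(b) if $G'$ is drawn from the posterior given $m$ samples, then $\mathbb E\Delta(G,G')\le I(K;X^m)/(am)$, where $a=a(d,b,q)>0$.*

## 4 Exact Limits for Planar Networks

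Call an ensemble *small* if it is closed under relabelling the nodes, its graphs are connected, and they fall into $e^{o(p\log p)}$ isomorphism classes. The last condition holds for planar graphs and for every proper minor-closed class. Indeed, such a class has at most $p!\,e^{O(p)}$ labelled members [14], and each of our connected graphs has at most $pd^p$ automorphisms.

For a partition $\mathcal P$ of $V$ into $|\mathcal P|$ blocks, define
$$D_K(\mathcal P)=\sum_{B\in\mathcal P}H_K(X_B\mid\Phi)-H_K(X\mid\Phi),\qquad f_K(\mathcal P)=|\mathcal P|\log p-nD_K(\mathcal P).$$

**Theorem 4.** *Let $\mathcal K$ be small and have few phases. Then*
$$c^*=\lim_{\delta\downarrow0}\limsup_{p\to\infty}\max_{K,\mathcal P}\frac{|\mathcal P|}{D_K(\mathcal P)+\delta p}.\tag{2}$$
*If the prior is a uniformly random relabelling of one network $K_0\in\mathcal K$, then*
$$H(G\mid X^n)=\max_{\mathcal P}f_{K_0}(\mathcal P)+o(p\log p).$$
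*For this prior, $s$ is achievable if and only if some partition within $o(p\log p)$ of the maximum cuts at most $s+o(p)$ edges.*

The shared information of $X$ given $\Phi$ is the minimum of $D_K(\mathcal P)/(|\mathcal P|-1)$. Thus $1/c^*$ is the least shared information in the ensemble, restricted to partitions with linearly many blocks. In particular, the whole ensemble is no harder than the relabellings of its hardest member.

**Theorem 5.** *Let $\mathcal K$ be a small ensemble of planar networks with one phase. For every $c>c^*$ and $\epsilon>0$, a polynomial-time algorithm achieves $\max_K\mathbb E_K\Delta(G,\hat G)\le\epsilon p$ for large $p$.*

**Proof strategy for Theorems 4 and 5:** The components of $F$ form a partition, and locating each component in the graph costs $\log p$. Conversely, shuffling similar blocks of a partition gives an auxiliary variable. The algorithm solves a fractional version of the partition problem with empirical entropies.

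**Examples.** With one phase and any fixed order on $V$, the chain rule gives
$$D_K(\mathcal P)\ge\sum_{v\text{ first in its block}}I_K(X_v;X_{\prec v}).\tag{3}$$

On a tree, ordered with parents first, equality holds when the blocks are connected. Hence, for a random relabelling,
$$H(G\mid X^n)=\sum_{uv}\big(\log p-nI_{K_0}(X_u;X_v)\big)_++o(p\log p),$$
where the sum is over the edges of the tree.

Next take the zero-field Ising model on a square grid with coupling $0<\theta\le\theta_c$, which has one phase by Lemma 3 below. The infinite-volume Gibbs measure is unique. Its entropy rate $H_\infty$ is both $\lim H_K(X)/p$ and the entropy of a spin given its lexicographic past [15]. So (3) gives $D_K(\mathcal P)\ge|\mathcal P|(\log2-H_\infty)-o(p)$, with equality for singletons. Therefore $c^*=1/(\log2-H_\infty)$, which is about $2.59$ at $\theta_c$ by Onsager's solution [16].

## 5 Exact Limits for Ising Models, and Their Failure

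Our main result in this section shows that Theorem 3(a), and with it Theorem 1, is false for general Ising ensembles.

**Theorem 6.** *For every $t>1$ there are constants $d,b$ and an ensemble of Ising models with $0<c^*<\infty$ such that, under the uniform prior, every algorithm using at most $t\,c^*\log p$ samples has $\mathbb E\Delta(G,\hat G)=\Omega(p)$.*

**Proof strategy for Theorem 6:** The unknown edges encode $k=\Theta(\log p)$ messages. A fault-tolerant circuit inside the network makes each sample display one message, chosen at random. Then $R/C$ is at most about $k$ for every prior, while the learner faces a coupon collector's problem.

In the other direction, the results of Sections 3 and 4 cover large families of ferromagnets. Let $m_v^r$ be the mean of $X_v$ given that all spins in $O_v$ equal $+1$.

**Lemma 3.** *An ensemble of ferromagnetic Ising models has one phase in cases (i) and (ii), and few phases in case (iii).*

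*(i) All fields are at least a constant $h_0>0$. The graphs and couplings are arbitrary.*

*(ii) The fields vanish and $m_v^r\to0$ uniformly as $r\to\infty$. This includes all graphs when the couplings are at most $\theta$ and $(d-1)\tanh\theta<1$, and all subgraphs of $\mathbb Z^2$ when the couplings are at most $\theta_c$.*

*(iii) The fields vanish and all couplings equal an arbitrary fixed $\theta$. The graphs are $d$-regular with $d\ge3$, have edge expansion bounded below, and have $o(p)$ cycles of each fixed length.*

## 6 Conclusion & Discussion

**Remarks about Theorems 2 and 3:** The necessary condition in Theorem 2 applies to ordinary algorithms. At positive distortion, however, we prove sufficiency only for zero-rate lists. The difficulty is that a learner may know two nodes to be dependent without knowing whether an edge or an unrecovered common neighbour is responsible. Theorem 3 concerns distortion $o(p)$, not exact recovery. All results keep $d$, $b$ and $q$ fixed.

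For ensembles with few phases, the method of [1] loses nothing once the prior is chosen well. In general it can lose any constant factor, and the loss is caused by long-range order. The main case left open is that of zero-field ferromagnets on arbitrary graphs at low temperature, where many regions can order independently.

## A Proofs

To *round* a distribution $\mu$ on a finite set means to replace it by a distribution $\hat\mu\ge e^{-\epsilon}\mu$ from a finite collection that depends only on $\epsilon$ and the set.

**Proof (Lemma 2).** (a) Let $\tilde K$ consist of $G$ and the nearest multiples of $1/\log p$ to the potentials. Then $H(\tilde K\mid G)=O(p\log\log p)$. Also $I(K;X^n\mid\tilde K)\le n\,\mathbb ED(\mu_K\|\mu_{\tilde K})=O(p)$.

(b) Let $\beta(K,K')=\sum_x\sqrt{\mu_K(x)\mu_{K'}(x)}$. A greedy choice gives at least $\Delta(G,G')/(8d^2)$ edges of $G\triangle G'$ that form an induced matching in $G\cup G'$. Given all other coordinates, these pairs are independent under both networks.

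For each pair, one of its two conditional laws is a product. The other has entries at least $\kappa^2$ and a log odds ratio of size at least $1/b$. By compactness, the affinity of these two laws is bounded away from 1. Hence $\beta(K,K')\le e^{-a\Delta(G,G')}$.

We finish with a standard comparison of measures, as in [13]. Let $Q$ be the law of $X^m$. The triple $(K,K',X^m)$ has law $\nu(K)\nu(K')\mu_K^m\mu_{K'}^m/Q$. Its divergence from the probability law $\nu(K)\nu(K')\sqrt{\mu_K^m\mu_{K'}^m}/\beta^m$ equals $I(K;X^m)+m\,\mathbb E\log\beta$, and is nonnegative. □

**Proof (Lemma 1).** First fix $r$, and let $\tau$ bound the size of a ball of radius $r+1$.

*Step 1: the choice of $F$.* Among all sets of near pairs that are functions of $(K,X^n)$, let $F$ maximize $\lambda\mathbb E|F|-H(F\mid X^n)$. Comparison with $F\cup F'$ gives (a). Comparison with the empty set gives $H(F\mid X^n)\le\lambda\tau p$.

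We also have $H(F\mid G)\le\tau p$, so Lemma 2(a) gives $I(K;X^n\mid G,F)=o(p\log p)$. Therefore
$$\begin{aligned}H(G\mid X^n)&\le H(F\mid X^n)+H(G\mid F)-I(G;X^n\mid F)\\&\le H(G\mid F)-H(X^n\mid F)+n\,\mathbb EH_K(X)+o(p\log p).\end{aligned}$$
We will show that
$$H(X^n\mid F)\ge n\,\mathbb E\sum_vH_K(X_v\mid X_{A_v},X_{O_v})-o(np).\tag{4}$$
By Definition 1, we may replace $X_{O_v}$ by $\Phi$ in (4) at a cost of $(\epsilon_r+o(1))np$, where $\epsilon_r\to0$. Since $H_K(X)\le H_K(X\mid\Phi)+\log L$, part (b) then follows by letting $r$ grow slowly.

*Step 2: reduction to one entry.* Choose $t\in\{1,\dots,n\}$, $v\in V$ and $\rho\in[0,1]$ uniformly. Let $S$ contain each node independently with probability $\rho$. These choices are independent of $(K,X^n)$, and all information quantities below are conditioned on them. Note that $S\setminus v$ has the law of the set of predecessors of $v$ under $\prec$.

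Put
$$Y=X^{(t)},\qquad Z=(F,X^{(1)},\dots,X^{(t-1)}),\qquad A=\{u\in S:uv\in F\}.$$
Let $\pi$ be the conditional law of $Y_v$ given $(Y_{S\setminus v},Z)$, with no conditioning on $K$. By the chain rule,
$$H(X^n\mid F)=np\;\mathbb E[-\log\pi(Y_v)].\tag{5}$$
We use the integrated Margulis–Russo formula, valid for every set function $g$:
$$\mathbb E\sum_u\big[g(S\cup u)-g(S\setminus u)\big]=g(V)-g(\emptyset).\tag{6}$$

*Step 3: knowing $Z$ barely changes local laws.* Write $T=T_v$, let $T^+$ be the ball of radius $r+1$ around $v$, and put $\partial T=T^+\setminus T$. Define
$$\Omega=(K,Z,Y_{(S\cup T^+)\setminus T}).$$
For each value of $(K,t)$, let $g(U)$ be the mutual information between $Y_U$ and $Z$ given that value. This function is increasing. Since the samples are independent given $K$,
$$\mathbb Eg(V)=I(X^n;F\mid K)/n\le\tau p/n .$$

By the Markov property, the expected divergence of $P(Y_T\in\cdot\mid\Omega)$ from $\mu_K(\cdot\mid Y_{\partial T})$, given $K$ and the choices of Step 2, is
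$$g(S\cup T^+)-g((S\cup T^+)\setminus T)\le g(S\cup T^+)-g(S\setminus T^+).$$
Expand the right side by adding the nodes of $T^+$ one at a time. If $\rho\in[\zeta,1-\zeta]$, every value of $S\cap T^+$ has probability at least $\zeta^\tau$. So the mean of the right side over $S$ is at most
$$\zeta^{-\tau}\sum_{u\in T^+}\mathbb E_S[g(S\cup u)-g(S\setminus u)].$$
Each $u$ lies in at most $\tau$ of the balls $T^+$. By (6), these values of $\rho$ contribute at most $\zeta^{-\tau}\tau^2/n=o(1)$ to the overall mean. As $\zeta>0$ is arbitrary, Pinsker's inequality gives
$$\|P(Y_T\in\cdot\mid\Omega)-\mu_K(\cdot\mid Y_{\partial T})\|_1\to0\quad\text{in probability}.\tag{7}$$
In particular, with probability $1-o(1)$, every value of $Y_T$ has conditional probability at least $\kappa^\tau/2$ given $\Omega$.

*Step 4: the predictor ignores $T\setminus A$.* For $u\in S\setminus v$, let $\pi_u$ be the conditional law of $Y_v$ given $(Y_{S\setminus\{u,v\}},Z)$. We regard $\pi$ and $\pi_u$ as functions of their conditioning variables, defined arbitrarily on null events. Apply (6) to $U\mapsto I(Y_v;Y_{U\setminus v}\mid Z)$ and use Pinsker's inequality to get
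$$\mathbb E\sum_{u\in S\setminus v}\|\pi-\pi_u\|_1^2\le2\log q .$$

Fix $\eta>0$. Letting $v$ range over $V$, list all pairs $uv$ with $\|\pi-\pi_u\|_1>\eta$. The list has expected size $O(p)$. For each $(t,S)$ it is a function of $(F,X^n)$.

Let $F'$ be the set of near pairs on the list. Given $(F,X^n)$, it is specified by one bit per listed pair. So (a), applied for each $(t,S)$, gives $\mathbb E|F'\setminus F|=O(p/\lambda)=o(p)$. Thus, for our random $v$, with probability $1-o(1)$,
$$\|\pi-\pi_u\|_1\le\eta\quad\text{for all }u\in(S\cap T)\setminus(A\cup v).\tag{8}$$

Event (8) is determined by $(\Omega,Y_T)$. By the last sentence of Step 3, with probability $1-o(1)$ the value of $\Omega$ is such that (8) holds for *every* value of $Y_T$.

Fix such a value $\omega$. Since $\pi_u$ does not depend on $Y_u$, changing one coordinate in $T\setminus A$ changes $\pi$ by at most $2\eta$. Setting all these coordinates to a fixed symbol gives a probability vector $\tilde\pi$, depending only on $(\omega,Y_A)$, with $\pi\le\tilde\pi+2\tau\eta$. Hence
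$$\mathbb E[-\log\pi(Y_v)\mid\Omega=\omega]\ge H(Y_v\mid Y_A,\Omega=\omega)-\log(1+2q\tau\eta).$$

Define $\varphi_A(\xi)=H_K(X_v\mid X_A,X_{\partial T}=\xi)$, which lies in $[0,\log q]$. Use (7), the uniform continuity of entropy, and $-\log\pi\ge0$ on the exceptional event. Letting $\eta\to0$ after $p\to\infty$, we obtain
$$\mathbb E[-\log\pi(Y_v)]\ge\mathbb E\varphi_A(Y_{\partial T})-o(1).\tag{9}$$

*Step 5: averaging over $t$.* The set $A$ depends on the samples but not on $t$. Given $(K,v)$, it has at most $2^\tau$ possible values. For each fixed value, $\frac1n\sum_t\varphi_A(X^{(t)}_{\partial T})$ has mean $H_K(X_v\mid X_A,X_{O_v})$ and variance $O(1/n)$. The largest deviation over all these values therefore has mean $o(1)$. With (5) and (9), this proves (4). □

**Proof (Theorem 1).** The samples are independent given $(K,W)$, so $I(G;X^n\mid W)\le nI(K;X\mid W)$. Hence every auxiliary variable satisfies
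$$H(G\mid X^n)\ge H(G\mid W,X^n)\ge\Psi(W).\tag{10}$$

For the reverse inequality, take $F$ from Lemma 1. Draw $\tilde F$ from the conditional law of $F$ given $K$, independently of the samples. Let $W$ consist of $\tilde F$, of $\tilde F\cap G$, and of the rounded laws $\hat\mu(x_v\mid x_A,\phi)$ of $X_v$ given $X_A=x_A$ and $\Phi=\phi$. These laws are included for all $v$, $x_A$, $\phi$ and all sets $A$ of $\tilde F$-neighbours of $v$.

For fixed $r$ and $\epsilon$ we have $H(W\mid\tilde F)=O(Lp)$. So if $r\to\infty$ and $\epsilon\to0$ slowly,
$$H(G\mid W)\ge H(G\mid F)-o(p\log p).$$

For each order $\prec$, the variable $W$ determines the distribution
$$Q_W(x)=\frac1L\sum_\phi\prod_v\hat\mu(x_v\mid x_{A_v},\phi),$$
where $A_v$ is defined from $\tilde F$. We have $I(K;X\mid W)\le\mathbb ED(\mu_K\|Q_W)$. Keeping only the term $\phi=\Phi(X)$ and averaging over orders gives
$$I(K;X\mid W)\le\mathbb E\Lambda_K(F)+\epsilon p+\log L .$$
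Lemma 1(b) now yields $\Psi(W)\ge H(G\mid X^n)-o(p\log p)$. □

**Proof (Theorem 2).** A graph with more than $dp$ edges is farther from $G$ than the empty graph is. So we may assume that all estimates have at most $dp$ edges.

Suppose $s$ is achievable, and fix the decoder's randomness at its best value. Let $F'$ be the intersection of $G$ with the closest graph on the list. Then $H(F'\mid X^n)=o(p\log p)$, so we can choose $\lambda$ in Lemma 1 with $H(F'\mid X^n)=o(\lambda p)$. Part (a) gives $\mathbb E|F'\setminus F|=o(p)$, and so
$$\mathbb E|G\setminus F|\le s+o(p).\tag{11}$$
The variable $W$ from the previous proof, with $\hat G(W)=\tilde F\cap G$, has both required properties.

Conversely, let $W$ be as in the statement. By (10) and Theorem 1, $I(W;G\mid X^n)=o(p\log p)$. For $F'=\hat G(W)\cap G$,
$$H(F'\mid X^n)\le I(W;G\mid X^n)+H(F'\mid W)+H(F'\mid G)=o(p\log p).$$
Choose $M=o(p\log p)$ with $H(F'\mid X^n)=o(M)$. List the empty graph and all values of $F'$ with posterior probability at least $e^{-M}$. By Markov's inequality, the list contains $F'$ with probability $1-o(1)$. Finally, $\Delta(G,F')\le\Delta(G,\hat G(W))$. □

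**Proof (Theorem 3).** (a) Take $c^*<c_0<c$ and $n_0=\lfloor c_0\log p\rfloor$. For $n_0$ samples, $\Psi(W)$ is an average of $R-n_0C$ over the conditional priors given $W$. So Theorem 1 gives $H(G\mid X^{n_0})=o(p\log p)$ for every prior.

Apply Lemma 2(b) to the posterior given $X^{n_0}$ and the remaining samples. This gives
$$a(n-n_0)\,\mathbb E\Delta(G,G')\le H(G\mid X^{n_0})+I(K;X^n\mid G)=o(p\log p).$$
The Bayes risk is thus $o(p)$, uniformly over priors. The minimax theorem for finite games completes the proof.

(b) We adapt the change of measure in [1] to a nonuniform prior. By (1), there is $\gamma>0$ such that, for infinitely many $p$, some prior has $R-nC\ge4\gamma p\log p$. Let $Q$ be the law of one sample under this prior, let $\nu(G)$ be the prior probability of the graph $G$, and set
$$\xi_K=\log\frac1{\nu(G)}-nD(\mu_K\|Q).$$
Then $\mathbb E\xi_K=R-nC$. There are $e^{O(p\log p)}$ graphs, so $\mathbb E(\xi_K)_+^2=O(p^2\log^2p)$. By Cauchy–Schwarz, the set $\mathcal K'=\{K:\xi_K\ge2\gamma p\log p\}$ has prior mass bounded away from zero.

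Since $|\log(\mu_K/Q)|=O(p)$, Chebyshev's inequality shows that for $K\in\mathcal K'$, with probability $1-O(1/\log p)$,
$$\mu_K^n(X^n)\le Q^n(X^n)\,e^{-\gamma p\log p}/\nu(G).$$
At most $p^{2s}$ graphs lie at distance less than $s$ from a given output. Therefore
$$\sum_{K\in\mathcal K'}\nu(K)P_K(\Delta(G,\hat G)<s)\le O(1/\log p)+p^{2s-\gamma p}.$$
Taking $s=\gamma p/3$ proves the claim. □

**Proof (Theorem 4).** *Upper bound.* For any prior, let $\mathcal P$ be the partition into components of the set $F$ of Lemma 1. Given $F$, we can describe $G$ by:

- its isomorphism class;
- the position, in a fixed representative of that class, of one node from each component;
- the position of every other node relative to its parent in a spanning forest of $F$, which has at most $\tau$ values.

So $H(G\mid F)\le\mathbb E|\mathcal P|\log p+o(p\log p)$. Also $\Lambda_K(F)\ge D_K(\mathcal P)$, because $A_v$ consists of predecessors of $v$ in its own block. Hence
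$$H(G\mid X^n)\le\mathbb Ef_K(\mathcal P)+o(p\log p).\tag{12}$$

*Lower bound.* Fix $K_0$ and a partition $\mathcal P$, and let $K=\sigma K_0$ for a uniform permutation $\sigma$. We may take the phase map of each relabelling to be transported from $K_0$.

Fix $k$ and $\epsilon$, and order the nodes within each block of size at most $k$. The *type* of such a block consists of its size, its induced graph and its $L$ rounded laws given $\Phi$. There are $N=e^{O(L)}=p^{o(1)}$ types, and $m\ge|\mathcal P|-p/k$ such blocks.

Let $\Gamma$ be the group that permutes blocks of equal type, preserving their internal orders. Let $W$ be the coset $\sigma\Gamma$. It determines all edges that are not cut by the partition. Since the graph has at most $pd^p$ automorphisms,
$$H(G\mid W)\ge\log|\Gamma|-O(p)\ge m\log\frac m{eN}-O(p)\ge m\log p-o(p\log p).$$

Let $Q$ be the uniform mixture over $\phi$ of the product of the block laws given $\Phi=\phi$, with the small blocks rounded. It is $\Gamma$-invariant, so
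$$I(K;X\mid W)\le D(\mu_{K_0}\|Q)\le D_{K_0}(\mathcal P)+\epsilon p+\log L .$$
Letting $k\to\infty$ and $\epsilon\to0$ slowly gives
$$\Psi(W)\ge f_{K_0}(\mathcal P)-o(p\log p).\tag{13}$$

*Conclusion.* Inequalities (10), (12) and (13) give the entropy formula. They also give
$$\max_\nu[R-nC]=\max_{K,\mathcal P}f_K(\mathcal P)+o(p\log p)$$
for every $c$, which implies (2).

A nearly optimal partition that cuts at most $s+o(p)$ edges makes $s$ achievable, by (13) and Theorem 2. Conversely, suppose $s$ is achievable. By (11), the components of $F$ cut at most $s+o(p)$ edges on average. By (12) and Markov's inequality, they form a nearly optimal partition with probability $1-o(1)$. Some realization has both properties. □

**Proof (Theorem 5).** It suffices to obtain error $O(\epsilon p)$, with a constant independent of $\epsilon$. Fix $1/c<\alpha<\alpha_0<1/c^*$. By (2),
$$D_K(\mathcal P)\ge\alpha_0|\mathcal P|-o(p)\quad\text{for all }K,\mathcal P.\tag{14}$$
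By [17], there is $k$ such that each of our graphs has a partition into blocks of size at most $k$ that cuts at most $\epsilon p$ edges.

*The program.* Set aside $\lceil\sqrt{\log p}\rceil$ samples, and let $\hat H(B)$ be the empirical entropy of $X_B$ in the rest. Minimize
$$\sum_{1\le|B|\le k}w_B\big(\hat H(B)-\alpha\big)\quad\text{subject to}\quad w\ge0,\qquad\sum_{B\ni v}w_B=1\ \text{ for all }v.$$
The partition just mentioned is feasible. It has $D_K=O(\epsilon p)$, because $\mu_K$ is within a factor $e^{2b\epsilon p}$ of a product over its blocks. Since $\mathbb E\hat H(B)\le H_K(X_B)$, the expected optimum is at most $H_K(X)+O(\epsilon p)$.

*Splitting sets into local groups.* Fix a small $\delta$. By Definition 1 and the chain rule, we can choose radii $0=r_0<r_1<\dots<r_k$, with $r_{i+1}\ge9r_i$, such that all but $\epsilon p/k$ nodes are *good*. Here $v$ is good if, for each $i<k$, its ball of radius $r_i$ has mutual information at most $\delta$ with the outside of its ball of radius $r_{i+1}/3$.

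Let $B$ be a set of at most $k$ good nodes. Start at stage $0$ with singleton groups, each its own centre. At stage $i$, if a group comes within $r_{i+1}/3$ of the centre of another group, merge it into that group and pass to stage $i+1$. At stage $i$ every group lies within $r_i$ of its centre.

The process stops with groups $B_1,\dots,B_m$ satisfying $D(\mu_B\|\prod_j\mu_{B_j})\le k\delta$, where $\mu_B$ is the marginal of $\mu_K$. All probabilities involved are at least $\kappa^k$. So $\mu_B\le e^{\delta'}\prod_j\mu_{B_j}$, and for small $\delta$ we have $c(\alpha-\delta')>1$.

For $m\ge2$, the method of types now gives
$$P\Big(\sum_j\hat H(B_j)-\hat H(B)>(m-1)\alpha\Big)=o(p^{-(m-1)}).$$
There are $O(p^m)$ sets with $m$ groups, so this event occurs for $o(p)$ sets on average. (A similar count is used in [8].) Call $B$ *irregular* if the event occurs or if $B$ contains a node that is not good. Irregular sets have expected total weight at most $\epsilon p/k+o(p)$.

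From the optimal $w$, form $w'$ by splitting regular sets into their groups and irregular sets into singletons. The first operation does not increase the objective. The second increases it by $O(\epsilon p)$ on average. Only $O(p)$ sets can occur as groups or singletons, and each has $\mathbb E|\hat H(B)-H_K(X_B)|=o(1)$. Put
$$D'=\sum_Bw'_BH_K(X_B)-H_K(X),\qquad N'=\sum_Bw'_B .$$
We have shown that $\mathbb E[D'-\alpha N']\le O(\epsilon p)$.

*The solution covers most neighbourhoods.* We use the Dilworth truncation theorem [18]. For a submodular function $g$, it gives a vector $y$ with $\sum_{v\in B}y_v\le g(B)$ for all nonempty $B$ and $\sum_vy_v=\min_{\mathcal P}\sum_{B\in\mathcal P}g(B)$. With $g(B)=H_K(X_B)-\alpha_0$ and (14), this yields $D'\ge\alpha_0N'-o(p)$. Hence $\mathbb ED'=O(\epsilon p)$.

On the other hand,
$$D'=\mathbb E_\prec\sum_v\sum_{B\ni v}w'_B\big[H_K(X_v\mid X_{B\cap\prec v})-H_K(X_v\mid X_{\prec v})\big].$$
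The assumptions on the potentials give a constant $a'>0$ with the following property. If $U\subseteq V\setminus v$ contains all neighbours of $v$, then for $u\in U$ the quantity $I_K(X_v;X_u\mid X_{U\setminus u})$ is at least $a'$ when $u$ is a neighbour, and is zero otherwise.

So each bracket is nonnegative. It is at least $a'$ when $B$ misses a neighbour of $v$ and all neighbours precede $v$, and the latter event has probability at least $1/(d+1)$. It follows that
$$U_v=\Big\{u\ne v:\sum_{B\ni u,v}w_B\ge\tfrac12\Big\}$$
contains all neighbours of $v$, except for $O(\epsilon p)$ nodes on average.

Since $|U_v|\le2k$, the reserved samples estimate each $I_K(X_v;X_u\mid X_{U_v\setminus u})$ consistently. For each $v$, output the pairs $uv$ with $u\in U_v$ whose estimate exceeds $a'/2$, keeping at most $d$ of them. The expected edit distance is $O(\epsilon p)$. □

**Proof (Lemma 3).** Put $\xi=X_{O_v}$ and $g^\xi(x_A)=\mu_K(X_v=1\mid x_A,\xi)$. Write $g^\pm$ when $\xi$ is constant. By ferromagnetic monotonicity, $g^+\ge g^\xi$, the function $g^+$ is increasing, and the plus boundary condition stochastically dominates $\xi$. Therefore
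$$\mathbb E\big[\,|g^+(X_A)-g^\xi(X_A)|\ \big|\ \xi\,\big]\le\tfrac12\big(m_v^r-\mathbb E[X_v\mid\xi]\big).$$
Let $\sigma=+1$ or, in zero field, let $\sigma$ be any sign determined by $\xi$. Use $g^\sigma$ as a predictor of $X_v$, with spin-flip symmetry when $\sigma=-1$. For every $A$ this gives
$$I_K(X_v;\xi\mid X_A,\sigma)\le\frac{m_v^r-\mathbb E[\sigma X_v]}{2\kappa}.\tag{15}$$

(i) We follow an argument of [19]. Let $m(y)$ be the mean of $X_v$ after $y_j\ge-h_0$ is added to the fields at distance $j$ from $v$, for $1\le j\le r$. By the GHS inequality [20], all second derivatives of $m$ are nonpositive. Thus
$$1\ge m(0)-m(-h_0,\dots,-h_0)\ge h_0\sum_j\partial_jm(0),$$
and some $j$ has $\partial_jm(0)\le1/(h_0r)$. An extra field $2bd$ at distance $j$ dominates the plus boundary condition outside that distance. By concavity, $m_v^r\le m_v^j\le m(0)+2bd/(h_0r)$. Now apply (15) with $\sigma=+1$.

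(ii) The first claim is immediate from (15). The bound of [21] by sums over self-avoiding walks gives $m_v^r\le\sum_{j>r}d(d-1)^{j-1}\tanh^j\theta$. On $\mathbb Z^2$ the spontaneous magnetization vanishes for $\theta\le\theta_c$ [15], and $m_v^r$ is monotone in the couplings.

(iii) Let $\Phi$ and $\sigma$ be the signs of the sums of the spins in $V$ and in $O_v$. Spins on an independent set are conditionally independent given the rest, so $P(|\sum_uX_u|\le\tau)=o(1)$. Hence $P(\sigma\ne\Phi)=o(1)$, and we may replace $\sigma$ by $\Phi$ in (15) at a cost of $o(1)$.

Let $m^*$ be the magnetization of the plus state on the $d$-regular tree. The average of $m_v^r$ tends to $m^*$ as $p\to\infty$ and then $r\to\infty$. If $m^*=0$, we are done. Otherwise, by [22], the model conditioned on a positive sum converges locally to the plus state. So the average of $\mathbb E[\Phi X_v]$ also tends to $m^*$. □

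**Proof (Theorem 6).** Let $k$ be a power of two and $N=2^k$. We build an ensemble with $p=\Theta(N^2)$ and $c^*\log p\le(1+o(1))k$, for which $tk$ samples do not suffice. Doing this for every integer $t$ proves the theorem. We identify spins with bits, write $H_2$ for binary entropy, and fix $0<\epsilon<1/8$ with
$$H_2(4\epsilon)+tH_2(2\epsilon)<e^{-t}\log2 .\tag{16}$$

*A circuit.* There is a circuit with $O(N)$ gates, of fan-in and fan-out at most two, that reads an index $J\in\{1,\dots,k\}$ in binary and outputs $z_J$ for every $z\in\{0,1\}^k$. It computes each indicator $1[J=j]$, makes $2^j$ copies of it, and evaluates
$$y_{z_1\dots z_j}=y_{z_1\dots z_{j-1}}\vee(z_j\wedge1[J=j])$$
along the tree of prefixes, starting from $y_\emptyset=0$.

*A noisy version.* We use multiplexing with expanders, as in [23]. Fix a regular graph of constant degree on $N$ nodes whose nontrivial normalized eigenvalues are at most $1/16$ in absolute value [24]. Replace each wire by a bundle of $N$ spins.

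The input bundles are independent zero-field ferromagnets on this expander. For a large enough coupling, a union bound over configurations shows that all but $\epsilon N$ spins of a bundle agree, with probability $1-e^{-\Omega(N)}$. The majority values, with ties decided by the first spin, define a uniformly distributed index $J$.

Each gate acts coordinatewise, then takes majorities over expander neighbourhoods, and then flips each result independently with probability $\epsilon/4$. Suppose each incoming bundle has error fraction at most $\epsilon$. By the eigenvalue bound and Chebyshev's inequality, the fraction of wrong majorities is at most $(1/16)^2\cdot2\epsilon/(1/4)^2=\epsilon/8$. So, with probability $1-o(1)$, every bundle has error fraction at most $\epsilon$.

*This is the marginal of an Ising model.* Each noisy output spin contributes a positive factor that depends on boundedly many spins. We represent these factors by hidden spins, as in [25]. A hidden spin attached to a set $U$ contributes $\log2\cosh(h+\sum_{i\in U}w_ix_i)$ to the exponent. As $w\to0$, the coefficient of $\prod_{i\in U}x_i$ in this function is asymptotic to $(\log\cosh)^{(|U|)}(h)\prod_iw_i$, provided that derivative is nonzero. So the coefficient takes every value near zero.

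Boundedly many hidden spins therefore produce any prescribed coefficient, and we proceed from the highest degree downwards. There are finitely many kinds of factor, so the resulting model satisfies Section 2 for constants $d,b$ that depend only on $\epsilon$.

*The unknown edges.* Label the output spins $(z,i)$, with $z\in\{0,1\}^k$ and $1\le i\le N$. For each $i$, add $N$ leaves and attach them by an arbitrary bijection to the spins $(z,i)$. Each leaf has zero field and disagrees with its neighbour with probability $\epsilon/2$. The law of the other spins does not depend on the bijections.

With $M=N^2$, a network is now an $M\times k$ binary matrix $Z$, whose rows are the strings $z$ assigned to the leaves. With probability $1-o(1)$, the leaves of a sample display the column $Z_J$ with at most $2\epsilon M$ errors.

There are $(N!)^N=2^{(1-o(1))Mk}$ such matrices. By the Gilbert–Varshamov bound, some code of length $M$ and minimum distance above $4\epsilon M$ has density at least $e^{-MH_2(4\epsilon)}$. Require each column to lie in its own translate of this code. Averaging over the translates gives an ensemble $\mathcal K$ with
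$$\log|\mathcal K|\ge Mk\big(\log2-H_2(4\epsilon)-o(1)\big).\tag{17}$$

*The ratio $R/C$.* The index $J$ is a function of $X$ and is independent of $Z$. Decoding recovers $Z_J$ from $X$ with probability $1-o(1)$. So every prior satisfies
$$R\le\sum_jH(Z_j)=k\,H(Z_J\mid J)\le k\,(C+o(p)).$$
Thus $c^*\log p\le(1+o(1))k$. Also $c^*>0$, by (17) and $C\le p\log2$.

*The true difficulty.* Take the uniform prior and $n=tk$. On average, $(1-e^{-t}+o(1))k$ distinct columns are displayed. The spins other than the leaves are independent of $Z$. Given those spins, the leaves are described by the displayed columns and the error patterns. Hence
$$I(Z;X^n)\le Mk\big((1-e^{-t})\log2+tH_2(2\epsilon)+o(1)\big).$$
With (16) and (17), this gives $H(G\mid X^n)=\Omega(p\log p)$. Describing $G\triangle\hat G$ by its size and its elements gives $H(G\mid X^n)\le(2\,\mathbb E\Delta(G,\hat G)+2)\log p$. Therefore $\mathbb E\Delta(G,\hat G)=\Omega(p)$. □
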